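\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}

\title{An Elementary Approach to the VC-Dimension of\\
Uncertain Linear and Bilinear Matrix Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chamanbaz, Dabbene, Tempo,
Venkataramanan and Wang that an uncertain strict linear or bilinear matrix
inequality of size $n$, with $m$ design variables, has Vapnik-Chervonenkis
dimension (VC-dimension) at most $2m\lg(4en^2)$. The proof maximizes a barrier
function and counts monomials. It uses no theorem of algebraic geometry and no
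general position argument. It yields the smaller bound $2m\lg(8n)$, and after one
change of sign it yields the same bound for nonstrict inequalities.
\end{abstract}

\section{Introduction}

Statistical learning theory justifies a common practice in robust design, namely
imposing an uncertain constraint only on finitely many random samples of the
uncertainty. The number of samples required is controlled by the VC-dimension of
the constraint, see \citet{VC71} and \citet{Vid02}. This parameter was bounded for
several stabilization problems by \citet{VB01}, and for uncertain linear and
bilinear matrix inequalities (LMIs and BMIs) by \citet{CDTVW}. For $n\times n$
inequalities in $m$ design variables, the main theorem of the latter paper
(its Theorem~2) states that
\begin{equation}\label{eq:old}
d\le 2m\lg(4en^2)
\end{equation}
in the strict case, where $d$ is the VC-dimension and $\lg=\log_2$. Its Theorem~3
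gives $d\le 2m\lg(4en2^n)$ in the nonstrict case.

The original proof expresses definiteness through principal minors and then
quotes a VC bound for Boolean combinations of polynomial inequalities
\citep{KM97,Vid02}. The difficulty lies in that quoted bound. Like the related
bound of \citet{GJ95}, it rests on counting the regions cut out by real
hypersurfaces, as in \citet{War68}. The standard count puts the hypersurfaces in
general position, reduces the number of regions to the numbers of components of
their intersections, and bounds these through critical points and B\'ezout's
theorem; see \citet[Chapters 7 and 8]{AB99}.

The contribution of this paper is a proof of \eqref{eq:old} that needs none of
these steps. Each sample contributes a single determinant. A barrier function
built from these determinants has a maximum in every region, for \emph{every}
choice of its weights and center. Letting these parameters run over an integer
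grid gives many points on which polynomials of low degree can interpolate, and a
count of monomials limits the number of regions. The argument is given in full in
Appendix~\ref{app:strict}. It has some features in common with earlier work on
hypersurface arrangements and on the polynomial method, which is discussed in
Remark~\ref{rem:related}.

\section{Problem Formulation}

Let $q$ be an uncertain parameter ranging over a set $\mathbb{Q}$. All
coefficient matrices below are real, symmetric and $n\times n$, and their
dependence on $q$ is arbitrary.

\begin{problem}[Uncertain strict LMI]\label{prob:lmi}
Minimize a linear function of $\theta=x\in\R^{m_x}$ subject to
\[
F(\theta,q)\doteq F_0(q)+\sum_{i}x_iF_i(q)\succ0\qquad\text{for all }q\in\mathbb{Q}.
\]
\end{problem}

\begin{problem}[Uncertain strict BMI]\label{prob:bmi}
Minimize a linear function of $\theta=(x,y)\in\R^{m_x+m_y}$ subject to
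\[
F(\theta,q)\doteq F_0(q)+\sum_{i}x_iF_i(q)+\sum_{j}y_jG_j(q)
+\sum_{i,j}x_iy_jH_{ij}(q)\succ0\qquad\text{for all }q\in\mathbb{Q}.
\]
\end{problem}

In both problems $m\ge1$ denotes the dimension of $\theta$. We use only the
following property: for each $q$, the entries of the symmetric matrix
$F(\theta,q)$ are polynomials in $\theta$ of total degree at most $\kappa$, where
$\kappa=1$ for Problem~\ref{prob:lmi} and $\kappa=2$ for Problem~\ref{prob:bmi}.
Violation of the constraint is recorded by the function
\begin{equation}\label{eq:g}
g(\theta,q)\doteq
\begin{cases}0&\text{if }F(\theta,q)\succ0,\\ 1&\text{otherwise.}\end{cases}
\end{equation}

\section{Vapnik-Chervonenkis Theory}

Two classical notions are needed. Given samples
$q^{(1)},\dots,q^{(N)}\in\mathbb{Q}$, we call
$\big(g(\theta,q^{(1)}),\dots,g(\theta,q^{(N)})\big)\in\{0,1\}^N$ the
\emph{pattern} of $\theta$.

\begin{definition}[Shatter coefficient]
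$\mathbb{S}(N)$ is the maximum, over all choices of $N$ samples, of the number of
different patterns obtained as $\theta$ ranges over $\R^m$.
\end{definition}

\begin{definition}[VC-dimension]
The VC-dimension $d$ is the supremum of the integers $N$ with
$\mathbb{S}(N)=2^N$.
\end{definition}

\section{Main Results}

\subsection{Bounds on the Vapnik-Chervonenkis Dimension}

The following theorem contains \eqref{eq:old}.

\begin{theorem}[Strict LMIs/BMIs]\label{thm:strict}
For Problems \ref{prob:lmi} and \ref{prob:bmi}, and every $N\ge1$,
\begin{equation}\label{eq:main}
\mathbb{S}(N)\le(\kappa n)^m\binom{N+m}{m}
\qquad\text{and}\qquad
d\le 2m\lg(4\kappa n).
\end{equation}
In particular, $d\le 2m\lg(8n)\le 2m\lg(4en^2)$.
\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{app:strict}.

\begin{remark}[Degree of a BMI]
\citet{CDTVW} assign degree $k$ to the $k$-th leading minor of a BMI. This bounds
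its degree in each variable separately, whereas its total degree, which is the
quantity in Warren's theorem, can be $2k$. Here all degrees are total degrees,
and the constant in \eqref{eq:old} is still obtained.
\end{remark}

\begin{remark}[Comments on the proof and related results]\label{rem:related}
The proof counts regions by means of Lemma~\ref{lem:regions} in
Appendix~\ref{app:strict}. Bounds of that type go back to \citet{War68}, and the
number in the lemma is the two-homogeneous B\'ezout number of the system used
there. What is offered here is the short derivation, which draws on three earlier
ideas.

First, a product of powers of the defining polynomials has a critical point in
every bounded region, see \citet{Var95} and \citet{CHKS06}. The closest work is
that of \citet[Corollary~8]{BSW24} and \citet{RW24}, who treat all regions by
dividing the product by a power of a generic positive quadric. They bound the
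number of critical points by the maximum likelihood degree, which is computed by
complex algebraic geometry.

Second, proving linear independence by a triangular evaluation and then counting
monomials is the method of \citet{RBG01} for the \emph{zero} patterns of
polynomials. Third, comparing dimensions of polynomial spaces as the degree tends
to infinity underlies the elementary B\'ezout inequality of \citet{Woo96}, see
also \citet{BSVX21}. That inequality concerns the nonsingular solutions of one
system, which have to be lifted to solutions of a perturbed system.

The observation that joins these ideas is that the barrier supplies solutions for
a whole grid of right-hand sides at once. Consequently no solution has to be
nonsingular, or even isolated. The remaining devices are standard: a small shift
removes ties, and the determinant vanishes on the boundary of the positive
definite cone.
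\end{remark}

\subsection{Sample Complexity Bounds}

Suppose now that $q$ is random, with the usual measurability assumptions, and let
$V(\theta)$ be the probability that $g(\theta,q)=1$. Let $\widehat V(\theta)$ be
the fraction of $N$ independent samples at which $g(\theta,\cdot)=1$.

\begin{corollary}\label{cor:samples}
Let $\varepsilon,\delta\in(0,1)$ and $\rho\in[0,1)$, and put
$D=2m\lg(4\kappa n)$. If
\[
N\ge\frac{5(\rho+\varepsilon)}{\varepsilon^2}
\left(\ln\frac4\delta+D\ln\frac{40(\rho+\varepsilon)}{\varepsilon^2}\right),
\]
then, with probability at least $1-\delta$, every $\theta$ with
$\widehat V(\theta)\le\rho$ satisfies $V(\theta)\le\rho+\varepsilon$.
\end{corollary}

\noindent\textbf{Proof.} By \citet[Theorem~7]{ATC09}, this implication holds for
any binary function $g$ whose VC-dimension is at most $D$.
Theorem~\ref{thm:strict} verifies that hypothesis. \qed

\section{Semidefinite Constraints}

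The nonstrict versions of Problems \ref{prob:lmi} and \ref{prob:bmi} are obtained
by writing $\succeq$ for $\succ$, both in the constraints and in \eqref{eq:g}.
Since the proof does not use principal minors, it applies to them as well.

\begin{theorem}[Nonstrict LMIs/BMIs]\label{thm:nonstrict}
The bounds \eqref{eq:main}, and hence Corollary~\ref{cor:samples}, also hold for
the nonstrict problems. In particular, $d\le2m\lg(8n)\le2m\lg(4en2^n)$.
\end{theorem}

\noindent\textbf{Proof.} See Appendix~\ref{app:nonstrict}.

\begin{remark}[Size of the bounds]
For the values $m=13$ and $n=11$ used in the manipulator example of
\citet{CDTVW}, the earlier bounds give $d\le269$ in the strict case and $d\le465$
in the nonstrict case. Theorems \ref{thm:strict} and \ref{thm:nonstrict} give
$d\le167$ in both.
\end{remark}

\section{Conclusions}

The VC bounds for uncertain LMIs and BMIs follow from the first-order condition
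at a maximum and a count of monomials. The resulting estimate is logarithmic in
the matrix size for strict and nonstrict constraints alike. The proof applies
without change to polynomial matrix inequalities of any degree $\kappa\ge1$.

\appendix
\section{Proof of Theorem \ref{thm:strict}}\label{app:strict}

We first count regions, and then apply the count to determinants.

\begin{lemma}\label{lem:regions}
Let $p_1,\dots,p_N$ be real polynomials on $\R^m$ of total degree at most
$\gamma$, where $\gamma\ge1$ is an integer. Then
$\Omega\doteq\{\theta:p_1(\theta)\cdots p_N(\theta)\ne0\}$ has at most
$\gamma^m\binom{N+m}{m}$ connected components.
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_K$ be distinct components. Introduce variables $w\in\R^N$ and
the polynomial map $\psi:\R^m\times\R^N\to\R^{N+m}$ with coordinates
\[
\psi_i\doteq w_ip_i(\theta)-1\quad(1\le i\le N),\qquad
\psi_{N+j}\doteq\theta_j-\sum_{i=1}^Nw_i\,\partial_jp_i(\theta)\quad(1\le j\le m).
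\]
Each coordinate has degree at most $1$ in $w$ and at most $\gamma$ in $\theta$.

\medskip\noindent\emph{Maximization.}
Let $a=(u,v)\in\mathbb{Z}_{\ge0}^N\times\mathbb{Z}_{\ge0}^m$. The continuous
function
\[
\Phi(\theta)\doteq e^{-\|\theta-v\|^2/2}\prod_{i=1}^N|p_i(\theta)|^{u_i+1}
\]
is positive on the open set $U_k$, vanishes on its boundary, and tends to $0$ at
infinity. It therefore attains its maximum over $U_k$ at some
$\theta_{a,k}\in U_k$. Put $w_i=(u_i+1)/p_i(\theta_{a,k})$. Then $\psi_i=u_i$,
and the condition $\partial_j\ln\Phi(\theta_{a,k})=0$ reads $\psi_{N+j}=v_j$.
Thus the point $z_{a,k}\doteq(\theta_{a,k},w)$ satisfies
\[
\psi(z_{a,k})=a .
\]
For fixed $a$, the points $\theta_{a,1},\dots,\theta_{a,K}$ are distinct, since
they lie in different components.

\medskip\noindent\emph{Interpolation.}
Fix an integer $T\ge1$. For $|a|\doteq\sum_ra_r\le T$ and $1\le k\le K$, define
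\[
f_{a,k}(\theta,w)\doteq
\prod_{h\ne k}\|\theta-\theta_{a,h}\|^2\;
\prod_{r=1}^{N+m}\binom{\psi_r(\theta,w)}{a_r},
\]
where $\binom{t}{c}=t(t-1)\cdots(t-c+1)/c!$ and $\binom t0=1$. At $z_{b,l}$ the
second product equals $\prod_r\binom{b_r}{a_r}$, which vanishes unless $a\le b$
in every coordinate. If $a=b$, it equals $1$, and the first product is nonzero
exactly when $k=l$.

Hence the $f_{a,k}$ are linearly independent. Indeed, in a nontrivial relation
$\sum c_{a,k}f_{a,k}=0$, choose $c_{b,l}\ne0$ with $|b|$ smallest and evaluate at
$z_{b,l}$. The term indexed by $(b,l)$ is the only nonzero one, a contradiction.

\medskip\noindent\emph{Counting.}
There are $K\binom{T+N+m}{N+m}$ polynomials $f_{a,k}$. Each has degree at most
$T$ in $w$ and at most $\gamma T+2K$ in $\theta$. Counting the monomials with
these degrees gives
\[
K\binom{T+N+m}{N+m}\le\binom{T+N}{N}\binom{\gamma T+2K+m}{m}.
\]
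Divide by $T^{N+m}$ and let $T\to\infty$. The result is
$K/(N+m)!\le\gamma^m/(N!\,m!)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strict}]
Fix $q^{(1)},\dots,q^{(N)}$, and let $\Theta\subset\R^m$ contain one
representative of each pattern that occurs. Choose $\tau>0$ smaller than the
absolute value of every nonzero eigenvalue of the finitely many matrices
$F(\theta,q^{(i)})$, $\theta\in\Theta$, $1\le i\le N$. Apply
Lemma~\ref{lem:regions} to
\[
p_i(\theta)\doteq\det\big(F(\theta,q^{(i)})-\tau I\big),
\]
which have total degree at most $\kappa n$. Let $\lambda_i(\theta)$ be the least
eigenvalue of $F(\theta,q^{(i)})$. By the choice of $\tau$, we have
$\Theta\subset\Omega$ and
\begin{equation}\label{eq:shift}
g(\theta,q^{(i)})=0\iff\lambda_i(\theta)>\tau\qquad(\theta\in\Theta).
\end{equation}
The continuous function $\lambda_i-\tau$ has no zero in $\Omega$, so its sign is
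constant on each component. By \eqref{eq:shift}, different points of $\Theta$ lie
in different components. Hence $|\Theta|\le(\kappa n)^m\binom{N+m}{m}$, which is
the first bound in \eqref{eq:main}.

Finally, suppose that $\mathbb{S}(N)=2^N$. The binomial theorem gives
$3^N\binom{N+m}{m}\le4^{N+m}$, so $2^N\le(4\kappa n)^m(4/3)^N$. Therefore
\[
2^{N/2}\le(3/2)^N\le(4\kappa n)^m ,
\]
that is, $N\le2m\lg(4\kappa n)$. The last assertion of the theorem follows from
$4\kappa n\le8n\le4en^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:nonstrict}}\label{app:nonstrict}

Choose $\Theta$ and $\tau$ as above, using the nonstrict patterns. For
$\theta\in\Theta$, the number $-\tau$ is not an eigenvalue of
$F(\theta,q^{(i)})$, and $\lambda_i(\theta)\ge0$ if and only if
$\lambda_i(\theta)>-\tau$. The preceding proof therefore applies with $-\tau$ in
place of $\tau$ in the definition of $p_i$ and thereafter. \qed

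\end{document}
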